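\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\lo}{\underline\ell}
\newcommand{\hi}{\overline\ell}
\DeclareMathOperator{\tr}{tr}

\title{Classical Solutions of a Multi-dimensional Singular Control Problem for Degenerate Diffusions Via Dynkin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One coordinate of an $n$-dimensional diffusion is steered by a control of bounded variation, at state dependent costs. The coefficients do not depend on that coordinate. Yang obtained a $C^2$ value function for a non-degenerate symmetric diffusion, supposing the free boundaries to be smooth. Here the diffusion matrix may have any rank, and the rank may vary. We assume smooth data with polynomial bounds, uniformly increasing net marginal costs, a sum of the two control costs that is independent of the controlled coordinate, and a discount rate that dominates the growth of the flow. We prove that the free boundaries are locally Lipschitz, that reflection at them is the only optimal policy, and that the value function is locally $C^{1,1}$. If the generator satisfies H\"ormander's condition, or if the free boundaries are $C^1$, then the value function is $C^2$ in all variables if and only if the uncontrolled diffusion leaves the closed inaction region at once from every boundary point. If the controlled direction lies in the range of the diffusion coefficient, with a polynomially bounded preimage, then the value function is $C^2$ with no hypoellipticity and no hypothesis on the free boundaries.
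\end{abstract}

\section{Introduction and Problem Formulation}

Whether the value function of a singular control problem has continuous second derivatives is a basic question of the theory. In one dimension it can be answered by identifying the derivative of the value function with the value of a Dynkin game, see Taksar \cite{Taksar} and Fukushima and Taksar \cite{FT}. The identification itself holds much more generally, see Karatzas and Wang \cite{KW}. Soner and Shreve proved $C^2$ regularity for planar Brownian motion \cite{SS89} and for Brownian motion pushed in one direction \cite{SS91}.

Yang \cite{Yang} carried the method of \cite{FT} to an $n$-dimensional diffusion with one controlled coordinate. His main result, in Section 4 of that paper, says that the value function is $C^2$ and that reflection between two hypersurfaces is optimal. The diffusion is non-degenerate and symmetric, two cone conditions are imposed on the game, and the free boundaries are assumed to be smooth. Recently Chen and Qian \cite{CQ} obtained $C^{2,\gamma}$ regularity, with no hypothesis on the free boundary, for concave value functions with constant control costs in several directions. Their operator is uniformly elliptic.

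Less is known for degenerate diffusions. Second order smooth fit was established for two dimensional models in \cite{FP,FFS}, and Dianetti and Ferrari \cite{DF} characterized optimal controls of convex problems through a Skorokhod problem. Jeon, Kim, Park and Reppen \cite{JKPR} studied the boundaries of a reversible investment problem driven by a non-degenerate geometric Brownian motion. In optimal stopping, De Angelis and Stabile \cite{DS} obtained Lipschitz boundaries for a constant, possibly singular, diffusion matrix, and De Angelis and Peskir \cite{DP} derived $C^1$ regularity of the value from probabilistic regularity of the boundary. Free boundaries for the Kolmogorov operator are treated in \cite{Bowman,JKO,Nystrom}.

This paper removes non-degeneracy from Yang's theorem and keeps its conclusion, the continuity of the \emph{whole} Hessian. There are two difficulties. The game describes only one row of the Hessian. Moreover, the equation says nothing about second derivatives in the directions that carry no noise, so Schauder estimates cannot supply the other entries. We reach these entries through the dependence of the optimally reflected process on its starting point.

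Write $x=(\bar x,x_n)\in\R^{n-1}\times\R$, $n\ge2$, and let $e_n$ be the last coordinate vector. The uncontrolled process $X=X^x$ solves
\begin{equation}\label{sde}
dX_t=\mu(\bar X_t)\,dt+\sigma(\bar X_t)\,dB_t,\qquad X_0=x,
\end{equation}
where $B$ is an $m$-dimensional Brownian motion and $m\ge1$ is arbitrary. Its generator is $\LL=\mu\cdot\nabla+\tr(\mathbf A D^2)$ with $\mathbf A=\frac12\sigma\sigma^T$. As in \cite{Yang}, the coefficients do not depend on $x_n$, so $X^{x+ce_n}=X^x+ce_n$.

A policy $\cS=(A^{(1)},A^{(2)})$ is the minimal decomposition of an adapted right continuous process $A=A^{(1)}-A^{(2)}$ of locally bounded variation, with $A_{0-}=0$. Any filtration satisfying the usual conditions for which $B$ is a Brownian motion is allowed. The controlled process is $X^\cS=X+Ae_n$, and its cost is
\begin{equation}\label{cost}
k_\cS(x)=\EE\int_{[0,\infty)}e^{-\alpha t}\big[h(X^\cS_t)\,dt+f_1\circ dA^{(1)}_t+f_2\circ dA^{(2)}_t\big].
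\end{equation}
Here $f\circ dA^{(i)}$ equals $f(X^\cS_t)\,dA^{(i)}_t$ on the continuous part of $A^{(i)}$, and it charges a jump with the integral of $f$ along the segment traversed. The policy is admissible if
\[
\EE\int_0^\infty e^{-\alpha t}\Big(|h(X_t^\cS)|+\sup_{s\le t}|A_s|\Big)dt<\infty .
\]
The value function $W$ is the infimum of $k_\cS$ over admissible policies.

Our standing hypotheses are monotonicity and growth conditions (Assumption \ref{A1}) and a structural condition (Assumption \ref{A2}). The latter says that $f_1+f_2$ does not depend on $x_n$, or else that the stopping regions have the Lipschitz shape obtained in \cite{Yang} from the cone conditions. Under these hypotheses, reflection between two continuous graphs is the unique optimal policy (Theorem \ref{ver}). The main result is Theorem \ref{main}. For smooth data with uniform monotonicity and enough discounting (Assumption \ref{A3}) it gives the following.
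\begin{enumerate}
\item $W\in C^{1,1}_{\rm loc}(\R^n)$, whatever the rank of $\sigma$.
\item Suppose that $\LL$ satisfies H\"ormander's condition or that the free boundaries are $C^1$. Then $W\in C^2(\R^n)$ if all free boundary points are probabilistically regular. When $f_1+f_2$ does not depend on $x_n$, this condition is also necessary. Characteristic boundary points are allowed, and in the H\"ormander case so are corners.
\item If $e_n$ lies in the range of $\sigma$, with a polynomially bounded preimage, then $W\in C^2(\R^n)$ with no further condition. Another direction of monotonicity and invariance may replace $e_n$ (Assumption \ref{A4}).
\end{enumerate}

For an application of the last statement, let an inventory $X_n$ have a Brownian noise of its own, let $f_1,f_2$ be constants, and let $\partial_n^2h$ be bounded below by a positive constant. The factors $\bar X$ may then include time, fixed parameters, running integrals of other factors, or volatilities that vanish somewhere. Joint convexity of $h$ is not required.

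Section \ref{sec2} replaces the Dirichlet form of \cite{Yang} by a resolvent construction. Section \ref{sec3} studies the Dynkin game and its stopping regions. Section \ref{sec4} solves the control problem and proves the main theorem. The appendix contains three examples on the role of the hypotheses.

\section{Resolvents and a Variational Inequality Problem}\label{sec2}

Let $R_\beta\varphi(x)=\EE\int_0^\infty e^{-\beta t}\varphi(X^x_t)\,dt$. We write $\BB_r(x)$ for the closed ball and $\BB_r=\BB_r(0)$. Put
\[
H=\partial_nh,\qquad F=f_1+f_2,\qquad g_1=H+(\alpha-\LL)f_1,\qquad g_2=H-(\alpha-\LL)f_2 .
\]

\begin{assumption}\label{A1}
The coefficients $\mu,\sigma$ are Lipschitz, $h$ and $H$ are continuous, and $f_i\in C^2$ with $0<f_i\le M$. The functions $g_1,g_2$ are strictly increasing in $x_n$ and vanish on the graphs of functions $a(\bar x)<b(\bar x)$, respectively. For some $p\ge1$, the functions $h,H,g_1,g_2,a,b$ are $O((1+|x|)^p)$, and for some $\lambda\in[0,\alpha)$,
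\[
\EE\sup_{s\le t}|X^x_s|^{2p^2}\le Ce^{\lambda t}(1+|x|)^{2p^2}.
\]
\end{assumption}

The moment bound holds for every $\alpha>0$ if $\mu$ and $\sigma$ are bounded. It implies that $R_\beta\varphi$ is continuous when $\beta\ge\alpha$ and $\varphi$ is continuous and $O((1+|x|)^{2p})$.

For stopping times $\tau_1,\tau_2$ with values in $[0,\infty]$, let $\tau=\tau_1\wedge\tau_2$ and
\[
J_x(\tau_1,\tau_2)=\EE\Big[\int_0^\tau e^{-\alpha t}H(X_t)\,dt+e^{-\alpha\tau}\big(1_{\tau_2<\tau_1}f_2(X_\tau)-1_{\tau_1\le\tau_2}f_1(X_\tau)\big)\Big].
\]
The next proposition is the variational inequality of this game in martingale form. Its proof is the classical penalization, cf.\ \cite{BL}.

\begin{proposition}\label{game}
Under Assumption \ref{A1}, the value $V(x)=\sup_{\tau_1}\inf_{\tau_2}J_x=\inf_{\tau_2}\sup_{\tau_1}J_x$ exists, is continuous, and satisfies $-f_1\le V\le f_2$. Let
\[
E_1=\{V=-f_1\},\qquad E_2=\{V=f_2\},\qquad E=\R^n\setminus(E_1\cup E_2).
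\]
For each $x$ there are progressive processes $0\le\kappa^i_t\le C(1+|X_t|)^p1_{E_i}(X_t)$ such that
\begin{equation}\label{mart}
e^{-\alpha t}V(X_t)+\int_0^te^{-\alpha s}\big(H(X_s)+\kappa^1_s-\kappa^2_s\big)ds
\end{equation}
is a uniformly integrable martingale.
\end{proposition}

\begin{proof}
Let $\Pi v=\max(-f_1,\min(v,f_2))$. The map $v\mapsto R_{\alpha+N}(H+N\Pi v)$ is a contraction of $R_{\alpha+N}H+C_b(\R^n)$ for the uniform distance. Let $V_N$ be its fixed point, and put $k_N^1=N(V_N+f_1)^-$ and $k^2_N=N(V_N-f_2)^+$. By the Markov property and integration by parts, (\ref{mart}) is a martingale with $V_N$ and $k^i_N(X_s)$ in place of $V$ and $\kappa^i_s$. Dynkin's formula gives
\[
V_N+f_1=R_{\alpha+N}\big(g_1+N(\Pi V_N+f_1)\big)\ge R_{\alpha+N}g_1,
\]
and likewise $V_N-f_2\le R_{\alpha+N}g_2$. Hence $k^i_N\le C(1+|x|)^p$, uniformly in $N$.

Let $\tau_1$ be the entrance time of $\{V_N\le-f_1\}$. Before $\tau_1$ we have $k^1_N(X)=0$, and $V_N\le f_2+k_N^2/N$ everywhere. Optional stopping yields $V_N(x)\le J_x(\tau_1,\tau_2)+C(1+|x|)^p/N$ for every $\tau_2$. Together with the symmetric inequality, this shows that the value exists and that $V_N\to V$ locally uniformly. The bounds on $V$ follow from $k^i_N/N\to0$.

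Finally, let $\kappa^i$ be weak limits of $k^i_N(X)$ in $L^2(e^{-\alpha t}dt\otimes dP)$ along a subsequence. The martingale property and the bounds pass to the limit. At a point outside $E_i$ we have $k^i_N=0$ for large $N$, so $\kappa^i$ vanishes there.
\end{proof}

Throughout we write $u=V+f_1$, so that $0\le u\le F$. By Dynkin's formula,
\begin{equation}\label{martu}
e^{-\alpha t}u(X_t)+\int_0^te^{-\alpha s}\big(g_1(X_s)+\kappa^1_s-\kappa^2_s\big)ds\quad\text{is a martingale,}
\end{equation}
and
\begin{equation}\label{ugame}
u(x)=\sup_{\tau_1}\inf_{\tau_2}\EE\Big[\int_0^\tau e^{-\alpha t}g_1(X_t)\,dt+1_{\tau_2<\tau_1}e^{-\alpha\tau}F(X_\tau)\Big].
\end{equation}
The change $(x_n,V)\mapsto(-x_n,-V)$ exchanges the two players, so we usually argue for $E_1$ only.

\begin{remark}\label{ae}
Let $v$ be locally $C^{1,1}$ and $\varphi$ continuous on an open set $O$. Suppose that, from every starting point in $O$, the process $e^{-\alpha t}v(X_t)+\int_0^te^{-\alpha s}\varphi(X_s)ds$ is a local martingale until $X$ leaves $O$. Then $(\alpha-\LL)v=\varphi$ a.e.\ in $O$. Indeed, $v$ has a second order Taylor expansion at almost every point. Insert it, stop on leaving a small ball, take expectations, divide by $t$ and let $t\downarrow0$.
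\end{remark}

\section{The Dynkin Game and Its Value Function}\label{sec3}

\subsection{Optimal Stopping Regions}

Assumption \ref{A1} alone does not force the stopping regions to be bounded by graphs, as the appendix shows. We add the following.

\begin{assumption}\label{A2}
One of the following holds.
\begin{itemize}
\item[(S)] The sum $F=f_1+f_2$ does not depend on $x_n$.
\item[(G)] $E_1=\{x_n\le\ta(\bar x)\}$ and $E_2=\{x_n\ge\tb(\bar x)\}$ with $\ta,\tb$ uniformly Lipschitz.
\end{itemize}
\end{assumption}

Condition (S) involves only the data. It covers all control costs that depend on $\bar x$ alone. Condition (G) is what the cone assumptions provide in \cite[Section 3.1]{Yang}.

Fix a smooth function $\psi:\R^n\to[0,1]$ with $\psi=0$ on $\BB_1$ and $\psi=1$ outside $\BB_2$.

\begin{lemma}\label{basic}
Under Assumption \ref{A1}, $g_1\le0$ on $E_1$. There is also a constant $C_0$ with the following property: if $u\le\eta$ and $g_1\le-C_0(1+|\bar x|)^2\eta$ on $\BB_2(x)$, then $x\in E_1$.
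\end{lemma}

\begin{proof}
Suppose $x\in E_1$ and $g_1(x)>0$. Stop (\ref{martu}) on leaving a small ball that misses $E_2$ and on which $g_1>0$. This gives $u(x)>0$, a contradiction.

For the second claim, choose $C_0$ so that $|(\alpha-\LL)\psi(\cdot-x)|\le C_0(1+|\bar x|)^2$ on $\BB_2(x)$. Then $e^{-\alpha t}(u(X_t)-\eta\psi(X_t-x))$ is a bounded submartingale until $X$ reaches $E_1\cup\partial\BB_2(x)$. Its terminal value is nonpositive, so $u(x)\le0$.
\end{proof}

For elliptic obstacle problems, monotonicity in one direction leads to a Lipschitz free boundary by an argument going back to Alt \cite{Alt}. The next lemma is a substitute that needs no ellipticity. It doubles the variables, with a penalty that vanishes near the diagonal.

\begin{lemma}\label{cone}
Let Assumption \ref{A1} and {\rm(S)} hold. Let $R\ge2$, $0<r\le\frac12$ and $0<\delta\le1$. Let $\eta$ bound both $|u(z)-u(z')|$ and $|g_1(z)-g_1(z')|$ for $z,z'\in\BB_{3R}$ with $|z-z'|\le2r$. Put $\epsilon=\eta/\min_{\BB_{3R}}F$. There is $C_1$, depending only on $\mu,\sigma,\alpha,\psi$, such that if $\epsilon<1$ and
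\begin{equation}\label{conecond}
\min_{\BB_{3R}}\big(g_1(\cdot+\delta e_n)-g_1\big)\ge C_1\eta+\epsilon\max_{\BB_{3R}}|g_1|,
\end{equation}
then $(1-\epsilon)u(x)\le u(x'+\delta e_n)$ for $x\in\BB_R$ and $|x-x'|\le r$.
\end{lemma}

\begin{proof}
By (\ref{ugame}) and (S), $u$ is nondecreasing in $x_n$. Let $X=X^x$ and $X'=X^{x'}$ be driven by the same Brownian motion, and put
\[
N_t=(1-\epsilon)u(X_t)-u(X'_t+\delta e_n)-\eta\,\psi\Big(\frac{X_t-X_t'}r\Big)-\eta\,\psi\Big(\frac{X_t}R\Big).
\]
Let $\rho$ be the first time that $|X-X'|\ge2r$, or $|X|\ge2R$, or $X\in E_1$, or $X'+\delta e_n\in E_2$. Up to $\rho$ all points involved lie in $\BB_{3R}$, and $u(X)-u(X'+\delta e_n)\le\eta$. Thus $N_\rho\le0$ in the first two cases. The same is clear in the third case. In the fourth, $N_\rho\le(1-\epsilon)\eta-\epsilon F(X'_\rho)\le0$.

Before $\rho$, the process $\kappa^1$ of $X$ and the process $\kappa^2$ of $X'+\delta e_n$ vanish. By (\ref{martu}), the first two terms of $N$ contribute to the drift of $e^{-\alpha t}N_t$ at least $e^{-\alpha t}$ times
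\[
g_1(X'+\delta e_n)-(1-\epsilon)g_1(X)\ge g_1(X'+\delta e_n)-g_1(X')-\eta-\epsilon|g_1(X)|.
\]
Since $\mu$ and $\sigma$ are Lipschitz, the It\^o coefficients of $(X-X')/r$ and $X/R$ are bounded before $\rho$, independently of $r$ and $R$. The last two terms therefore contribute at least $-C\eta e^{-\alpha t}$. With $C_1=C+1$, the process $e^{-\alpha t}N_t$ is a bounded submartingale up to $\rho$. Hence $N_0\le0$.
\end{proof}

\begin{proposition}\label{graphs}
Under Assumptions \ref{A1} and \ref{A2}, $E_1=\{x_n\le\ta(\bar x)\}$ and $E_2=\{x_n\ge\tb(\bar x)\}$, where $\ta,\tb$ are finite and continuous and $\ta\le a<b\le\tb$.
\end{proposition}

\begin{proof}
The inequalities follow from Lemma \ref{basic}, so only case (S) needs an argument. There $E_1$ is a subgraph because $u$ is monotone. Taking $\tau_2=\infty$ in (\ref{ugame}) gives $u\le R_\alpha g_1^+$. This bound decreases to $0$ as $x_n\to-\infty$, locally uniformly in $\bar x$ by Dini's theorem. Meanwhile $g_1$ stays below a negative constant, again locally in $\bar x$. By Lemma \ref{basic}, $\ta$ is locally bounded.

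Given $R$ and $\delta$, Lemma \ref{cone} applies for all small $r$. Use it with $x_n=x_n'=\ta(\bar x')-\delta$, where $R$ is so large that $x\in\BB_R$. We obtain
\begin{equation}\label{modulus}
\ta(\bar x)\ge\ta(\bar x')-\delta\qquad\text{if }|\bar x-\bar x'|\le r .
\end{equation}
Exchanging $\bar x$ and $\bar x'$ proves continuity.
\end{proof}

The regularity results need smoother data.

\begin{assumption}\label{A3}
The functions $\mu,\sigma,h,f_1,f_2$ are $C^\infty$, and $\partial_ng_1,\partial_ng_2\ge c_0>0$. The derivatives of $\mu,\sigma$ of orders one to six are bounded. The derivatives of $h,f_1,f_2$ up to order six, as well as $1/F$ and $1/(b-a)$, are $O((1+|x|)^p)$. For some $\lambda\in[0,\alpha)$ and all $x,t$,
\begin{equation}\label{flow}
\EE\sup_{s\le t}\Big(\frac{|X_s^x|}{1+|x|}+|DX^x_s|+|D^2X_s^x|\Big)^q\le Ce^{\lambda t}.
\end{equation}
Here $D$ is the derivative in $x$, and $q$ is a sufficiently large number depending only on $p$.
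\end{assumption}

We use a version of the flow that is $C^2$ in $x$, with derivatives jointly continuous in $(t,x)$, see \cite{Kunita}. By the usual moment estimates, (\ref{flow}) holds once $\alpha$ exceeds a number determined by $q$ and the Lipschitz constants of $\mu,\sigma$. It holds for every $\alpha>0$ if $\sigma$ is constant and $\mu$ is affine with no eigenvalue of positive real part.

Two conventions will keep track of growth. First, $K_R$ denotes any constant $CR^k$, where $R\ge2$, $C$ depends only on the data, and $k$ depends only on $p$. A function bounded by $K_R$ on each $\BB_R$ is called \emph{tame}. Second, for starting points $x,x'\in\BB_R$, the symbol $\Xi_t$ denotes any polynomial, with coefficients $K_R$ and degree depending only on $p$, in the suprema over $[0,t]$ of
\[
|X^x|,\quad |DX^x|,\quad\frac{|X^{x'}-X^x|+|DX^{x'}-DX^x|}{|x'-x|},\quad\frac{|X^{x'}-X^x-DX^x(x'-x)|}{|x'-x|^2}.
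\]
Several pairs $x,x'$ may be involved. Only finitely many such polynomials occur below, and we take $q$ at least twice their largest degree. Taylor's formula, Jensen's inequality and (\ref{flow}) then give
\begin{equation}\label{Xi}
\EE\,\Xi_t^2\le K_Re^{\lambda t},\qquad\text{hence}\qquad\EE\sup_te^{-\alpha t}\Xi_t+\EE\int_0^\infty e^{-\alpha t}\Xi_t^2\,dt\le K_R .
\end{equation}

\begin{proposition}\label{lip}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the functions $V,\ta,\tb$ are locally Lipschitz. They and their gradients are tame.
\end{proposition}

\begin{proof}
By (\ref{Xi}), $|J_x-J_{x'}|\le K_R|x-x'|$ on $\BB_R$, uniformly in the stopping times. This proves the claim for $V$. For the boundaries we may assume (S). We have $u\le2M$, and $g_1\le-c_0(a-x_n)$ below the graph of $a$. So $\ta$ is tame by Lemma \ref{basic}. In Lemma \ref{cone} we can take $\eta=K_Rr$, and the left side of (\ref{conecond}) is at least $c_0\delta$. Hence (\ref{modulus}) holds with $\delta=K_Rr$ for all small $r$.
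\end{proof}

\subsection{Regularities of the Value Function}

A point $x\in\partial E$ is called \emph{regular} if $\inf\{t>0:X^x_t\notin\bar E\}=0$ almost surely. For the link between this notion and smooth fit in optimal stopping, see \cite{DP}.

\begin{proposition}\label{nec}
Let Assumptions \ref{A1} and \ref{A3} and {\rm(S)} hold. If $\partial_nV$ exists at $x\in\partial E$, then $x$ is regular.
\end{proposition}

\begin{proof}
Let $x\in\partial E_1$. Since $u=0$ below $x$, we have $u(x+se_n)=o(s)$. Choose $r$ with $\BB_{2r}(x)\cap E_2=\emptyset$, and let $\rho$ be the exit time of $X^x$ from $\bar E\cap\BB_r(x)$. For small $s>0$, both $X+se_n$ and $X+2se_n$ stay in $E$ up to $\rho$. By (\ref{martu}) and the monotonicity of $u$,
\[
o(s)=u(x+2se_n)-u(x+se_n)\ge c_0s\,\EE\int_0^\rho e^{-\alpha t}dt .
\]
Thus $\rho=0$ almost surely.
\end{proof}

We next give a condition on the data under which the boundaries are $C^1$ and regular. It asks for noise in a single direction.

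\begin{assumption}\label{A4}
There are a unit vector $e$ and a function $\theta:\R^{n-1}\to\R^m$ such that $\sigma(\bar x)\theta(\bar x)=e$ and $|\theta(\bar x)|\le C(1+|\bar x|)^p$. Either $e=e_n$, or else $\mu,\sigma,F$ are invariant under translations along $e$ and $\partial_eg_1,\partial_eg_2\ge c_0$.
\end{assumption}

The second alternative allows a controlled coordinate with no noise at all.

\begin{theorem}\label{Vreg}
Under Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4}, $V\in C^{1,1}_{\rm loc}(\R^n)$, the functions $\ta,\tb$ have locally H\"older continuous gradients, and every point of $\partial E$ is regular.
\end{theorem}

We follow the classical route from quadratic growth to the boundary Harnack principle \cite{Caffarelli,AC}. As $\LL$ need not satisfy any Harnack inequality, we freeze $\sigma$ and work with the Laplacian on the space $\R^m$ of the noise. Two known results are used.

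\smallskip\noindent
(C) \emph{A nonnegative solution of $\Delta v=c\,1_{\{v>0\}}$ on $\R^m$, with $c>0$ and bounded second derivatives, is convex} \cite{Caffarelli}, \cite[Chapter 5]{PSU}.

\smallskip\noindent
(BH) \emph{Let $D\subset\R^m$ be the open epigraph, in the direction of a unit vector $\vartheta$, of a $\Lambda$-Lipschitz function, with $0\in\partial D$. There are $c,C,\beta>0$, depending only on $m$ and $\Lambda$, with the following property. Let $v,w$ be harmonic in $D\cap\{|y|<r\}$, continuous on its closure and zero on $\partial D$, with $w\ge0$ and $w(cr\vartheta)>0$. Then for $s\le cr$ the oscillation of $v/w$ on $D\cap\BB_s$ is at most $C(s/r)^\beta\sup|v|/w(cr\vartheta)$} \cite{JK,DSS}.

\begin{proof}
Until Step 7 we assume $e=e_n$.

\emph{Step 1: quadratic growth.} For $x\in\BB_R$ and $t\le2$, the $L^2$ norm of $X^x_t-x-\sigma(\bar x)B_t$ is at most $K_Rt$. By (\ref{martu}) and Proposition \ref{lip},
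\[
|u(x)-\EE\,u(x+\sigma(\bar x)B_t)|\le K_Rt .
\]
Let $z\in\partial E_1\cap\BB_R$ and $s>0$. Evaluate $\sigma,\theta$ at $\bar z$, and put $t=s^2(1+|\theta|^2)$. The density of $B_t+s\theta$ is at most $2^{m/2}\exp(1/2)$ times that of $B_{2t}$. Since $u\ge0$ and $u(z)=0$, for $t\le1$ we get
\[
u(z+se_n)\le\EE\,u\big(z+\sigma(B_t+s\theta)\big)+K_Rt\le C\,\EE\,u(z+\sigma B_{2t})+K_Rt\le K_Rs^2 .
\]
For $t>1$ the same bound follows from $u\le2M$. Since $\ta$ and $\nabla\ta$ are tame,
\begin{equation}\label{quad}
u(x)\le K_R|x-x'|^2\qquad\text{for }x\in\BB_R,\ x'\in E_1\cap\BB_R .
\end{equation}

\emph{Step 2: second differences.} For $x,x\pm\xi\in\BB_R$ write
\[
\Delta_t\varphi=\varphi(X_t^{x+\xi})+\varphi(X_t^{x-\xi})-2\varphi(X_t^x).
\]
Let $\rho$ be the first time that one of the three processes lies outside $E$. By (\ref{mart}),
\[
\Delta_0V=\EE\Big[\int_0^\rho e^{-\alpha t}\Delta_tH\,dt+e^{-\alpha\rho}\Delta_\rho V\Big].
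\]
Taylor's formula bounds $|\Delta_tH|$ and $|\Delta_tf_i|$ by $\Xi_t|\xi|^2$. If one of the processes is in $E_1$ at time $\rho$, then (\ref{quad}) bounds $u$ at all three points by $\Xi_\rho|\xi|^2$. So $|\Delta_\rho V|\le\Xi_\rho|\xi|^2$, and the same holds for $E_2$. By (\ref{Xi}), $|\Delta_0V|\le K_R|\xi|^2$. Hence $V\in C^{1,1}_{\rm loc}$.

From now on constants may depend on the bounded set in which we work. We have $u=0$ and $\nabla u=0$ on $E_1$, and $(\alpha-\LL)u=g_1$ a.e.\ in $E$ by Remark \ref{ae}. So for $z\in\partial E_1$,
\begin{equation}\label{frozen}
\tr\big(\mathbf A(\bar z)D^2u(x)\big)=-g_1(z)+O(|x-z|)\qquad\text{for a.e. }x\in E .
\end{equation}

\emph{Step 3: $g_1<0$ on $\partial E_1$.} Suppose $z\in\partial E_1$ and $g_1(z)=0$. We have $\sigma^T\nabla g_1\neq0$, because $\theta\cdot\sigma^T\nabla g_1=\partial_ng_1$. For large $\Lambda$, the function $\phi=g_1+\Lambda g_1^2-|x-z|^2$ therefore satisfies $(\LL-\alpha)\phi>0$ on a small ball around $z$ that misses $E_2$. Let $O\subset E$ be the part of the open ball where $g_1>0$.

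On $\{g_1=0\}$ we have $\phi\le0$. The part of the sphere where $g_1\ge0$ and $\phi\ge0$ is a compact subset of $\{g_1>0\}$, on which $u>0$. So $u\ge\epsilon\phi$ on $\partial O$ for some $\epsilon>0$. Since $e^{-\alpha t}(u-\epsilon\phi)(X_t)$ is a supermartingale in $O$, the inequality holds in $O$. Then $u(z+se_n)\ge\epsilon(c_0s-s^2)$ for small $s$, contrary to (\ref{quad}).

\emph{Step 4: non-degeneracy.} We claim that, locally uniformly in $z\in\partial E_1$,
\begin{equation}\label{nondeg}
\partial_nu(z+se_n)\ge cs\qquad\text{for small }s>0 .
\end{equation}
Otherwise there are $z_j\to z$ in $\partial E_1$ and $s_j\downarrow0$ with $\partial_nu(z_j+s_je_n)\le s_j/j$. Along a subsequence, $s_j^{-2}u(z_j+s_jx)$ converges in $C^1_{\rm loc}$ to a function $u_\infty\ge0$ with bounded second derivatives, and $\partial_nu_\infty(e_n)\le0$. We may assume that the rescaled boundaries converge to a Lipschitz graph through $0$, with open epigraph $\Omega$. Then $u_\infty=0$ outside $\Omega$, and $\tr(\mathbf A(\bar z)D^2u_\infty)=-g_1(z)$ in $\Omega$ by (\ref{frozen}).

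Evaluate $\sigma,\theta$ at $\bar z$. Put $v(y)=u_\infty(\sigma y)$ and $D=\{y\in\R^m:\sigma y\in\Omega\}$. The height $d(y)$ of $\sigma y$ above $\partial\Omega$ is Lipschitz and satisfies $d(y+t\theta)=d(y)+t$. Thus $D$ is a Lipschitz epigraph in the direction $\theta$, with constant at most $|\theta|\,{\rm Lip}(d)$. Mollifying $u_\infty$ shows that $\Delta v=-2g_1(z)>0$ in $D$, while $v=0$ outside $D$. As $D^2v=0$ a.e.\ on $\{v=0\}$, (C) applies and $v$ is convex.

On each line parallel to $\theta$, the function $v$ vanishes on a lower half-line. Hence $\partial_\theta v\ge0$. This derivative is harmonic in the connected set $D$ and is not identically zero, so it is positive there. Therefore $\partial_nu_\infty(e_n)=\partial_\theta v(\theta)>0$, a contradiction.

\emph{Step 5: the gradient of $\ta$.} Fix $z\in\partial E_1$ and evaluate $\sigma,\theta$ at $\bar z$. Now let
\[
D=\{y:z+\sigma y\notin E_1\},\qquad v_k(y)=\partial_ku(z+\sigma y).
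\]
As in Step 4, near $0$ the set $D$ is a Lipschitz epigraph in the direction $\theta$. Its constant, $|\theta|$ and $1/|\theta|$ are locally bounded in $z$. The $v_k$ are Lipschitz and vanish outside $D$. For small $r$, let $v_k^r$ be harmonic in $D_r=D\cap\{|y|<r\}$ with boundary values $v_k$. We claim that
\begin{equation}\label{repl}
|v_k-v^r_k|\le Cr^{3/2}\quad\text{in }D_r .
\end{equation}
Let $\varphi_\epsilon$ be a standard mollifier on $\R^n$ with $\epsilon=r^{3/2}$, and put
\[
w(y)=(\partial_ku*\varphi_\epsilon)(z+\sigma y+C'\epsilon e_n).
\]
If $C'$ is large compared with the Lipschitz constant of $\ta$, then for $y\in D_r$ the convolution involves only points of $E$ within distance $Cr$ of $z$. Moving $\partial_k$ onto $\varphi_\epsilon$ and using (\ref{frozen}) gives $|\Delta w|\le Cr/\epsilon$. Also $|w-v_k|\le C\epsilon$. By the maximum principle $|w-v_k^r|\le C\epsilon+Cr^3/\epsilon$, which proves (\ref{repl}).

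Let $Q=\partial_ku/\partial_nu$, which is bounded near the boundary by (\ref{nondeg}). We have $|v_k^r|\le Cr$, $v^r_n\ge0$ and $v_n^r(t\theta)\ge ct-Cr^{3/2}$. Apply (BH) to $v^r_k/v_n^r$ with $r=s^{3/4}$. For small $s$ and $s/2\le s'\le s$,
\[
|Q(z+se_n)-Q(z+s'e_n)|\le C(s/r)^\beta+Cr^{3/2}/s\le Cs^\gamma,\qquad\gamma=\min(\beta/4,1/8).
\]
Summing over dyadic scales gives a limit $Q_0(z)$ with $|Q(z+se_n)-Q_0(z)|\le Cs^\gamma$. For a nearby boundary point $z'$, Step 2 and (\ref{nondeg}) give $|Q(z+se_n)-Q(z'+se_n)|\le C|z-z'|/s$. The choice $s=|z-z'|^{1/2}$ shows that $Q_0$ is H\"older continuous.

By (\ref{nondeg}), for small $\eta>0$ the level set $\{u=\eta\}$ is, near the boundary, the graph of a $C^1$ function $a_\eta$ with $0<a_\eta-\ta\le C\sqrt\eta$ and $\partial_ka_\eta=-Q(\cdot,a_\eta)$. Letting $\eta\downarrow0$ gives $\partial_k\ta=-Q_0(\cdot,\ta)$.

\emph{Step 6: regularity of the boundary points.} Let $z\in\partial E_1$. Near $z$, the interior of $E_1$ contains $z+\mathcal C$, where $\mathcal C$ is an open cone around $-e_n$. As $t\downarrow0$, $(X^z_t-z)/\sqrt t$ converges in law to $\sigma(\bar z)B_1$. This vector lies in $\mathcal C$ with positive probability, because $-e_n$ is in the range of $\sigma(\bar z)$. By Blumenthal's zero-one law, $z$ is regular.

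\emph{Step 7: the case $e\ne e_n$.} Rotate the coordinates so that $e$ is the last coordinate vector. Then (S) holds in the new coordinates. Since $\partial_eg_i\ge c_0$, the zero sets of $g_1,g_2$ are graphs of tame functions $a',b'$. On $\{g_1=0\}$ we have $g_2\le-c_0(b-a)$, and $\nabla g_2$ is tame. So $a'<b'$ and $1/(b'-a')$ is tame.

The game depends on $h$ only through $H$. Steps 1--6 therefore apply, with a larger exponent that depends only on $p$. They show that $V\in C^{1,1}_{\rm loc}$ and that $\partial E_1,\partial E_2$ are hypersurfaces with locally H\"older normals, all of whose points are regular. By Proposition \ref{lip} these hypersurfaces are locally Lipschitz graphs in the original direction $e_n$. Their normals are thus never orthogonal to $e_n$, and the claim on $\ta,\tb$ follows.
\end{proof}

\section{The Multi-Dimensional Stochastic Singular Control Problem}\label{sec4}

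In \cite{Yang} the value function is built by integrating $V$ from the lower free boundary, and differentiating that integral requires two derivatives of $\ta$. We integrate the right side of the equation instead. Define
\begin{equation}\label{defW}
U(x)=-\int_{x_n\wedge\ta(\bar x)}^{\ta(\bar x)}g_1(\bar x,s)\,ds+\int_{\tb(\bar x)}^{x_n\vee\tb(\bar x)}g_2(\bar x,s)\,ds,\qquad W=R_\alpha(h-U).
\end{equation}
By Proposition \ref{graphs}, $U$ is continuous, zero on $\bar E$ and positive elsewhere. Monotonicity of the $g_i$ gives $U\le|g_1|(a-x_n)^++|g_2|(x_n-b)^+\le C(1+|x|)^{2p}$. So $W$ is continuous. Theorem \ref{ver} shows that it is the value function.

Consider the continuous barriers
\[
\lo^x_t=\ta(\bar X^x_t)-X^x_{n,t}\ <\ \hi^x_t=\tb(\bar X^x_t)-X^x_{n,t}.
\]
The Skorokhod problem between them has a unique solution $A^x$, which is adapted and of locally bounded variation \cite{BKR}. That is, $A^x_0$ is the point of $[\lo^x_0,\hi^x_0]$ nearest to $0$. Afterwards $A^x$ is continuous, stays in $[\lo^x,\hi^x]$, increases only when $A^x=\lo^x$, and decreases only when $A^x=\hi^x$. The process $Y^x=X^x+A^xe_n$ is the diffusion reflected in $\bar E$ along $\pm e_n$. Since $\ta\le a$ and $\tb\ge b$,
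\begin{equation}\label{Abound}
|A^x_t|\le\sup_{s\le t}\max\big((\lo^x_s)^+,(\hi^x_s)^-\big)\le C\Big(1+\sup_{s\le t}|X^x_s|\Big)^p.
\end{equation}
In particular $A^x$ is admissible, from any starting point.

\begin{theorem}\label{ver}
Under Assumptions \ref{A1} and \ref{A2}, $\partial_nW=V$. For every admissible policy $W(x)\le k_\cS(x)$, with equality if and only if $A=A^x$ almost surely.
\end{theorem}

\begin{proof}
While $X$ is in the interior of $E_1$, the process $u(X)$ vanishes. So (\ref{martu}) forces $\kappa^1=-g_1(X)$ at almost all such times. Similarly $\kappa^2=g_2(X)$ in the interior of $E_2$. By Fubini's theorem, for almost every $c$ the process $X^x+ce_n$ spends no time on $\partial E$. For these $c$, (\ref{mart}) gives
\[
V(x+ce_n)=R_\alpha\big(H-g_11_{\{x_n<\ta\}}-g_21_{\{x_n>\tb\}}\big)(x+ce_n).
\]
Off $\partial E$, the function in brackets is $\partial_n(h-U)$. Integrating in $c$ and using the continuity of $V$, we get $\partial_nW=V$.

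Let $\cS$ be admissible. Put $\rho=T\wedge\inf\{t:|X_t|+A_t^{(1)}+A^{(2)}_t\ge N\}$ and $t_j=(jT/k)\wedge\rho$. Split the increment of $e^{-\alpha t}W(X^\cS_t)$ over $(t_j,t_{j+1}]$ into two parts. In the first, the control is frozen at $A_{t_j}$. By the Markov property and (\ref{defW}), its expectation is
\[
-\EE\int_{t_j}^{t_{j+1}}e^{-\alpha t}(h-U)(X_t+A_{t_j}e_n)\,dt .
\]
The second part is $e^{-\alpha t_{j+1}}\int_{A_{t_j}}^{A_{t_{j+1}}}V(X_{t_{j+1}}+ce_n)\,dc$. As $k\to\infty$, the sum of the second parts tends to $\int_{(0,\rho]}e^{-\alpha t}(V\circ dA^{(1)}-V\circ dA^{(2)})$, by continuity of $V$ and $X$. It is dominated by $M(2N+\sup_{s\le T}|A_s|)$. Adding the initial jump and the control costs, we find
\begin{align*}
&\EE\Big[e^{-\alpha\rho}W(X^\cS_\rho)+\int_{[0,\rho]}e^{-\alpha t}\big(h(X^\cS_t)\,dt+f_1\circ dA^{(1)}+f_2\circ dA^{(2)}\big)\Big]\\
&\quad=W(x)+\EE\int_{[0,\rho]}e^{-\alpha t}\big(U(X^\cS_t)\,dt+(f_1+V)\circ dA^{(1)}+(f_2-V)\circ dA^{(2)}\big).
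\end{align*}
We have $|W(X^\cS_\rho)|\le C(1+\sup_{s\le T}|X_s|)^{2p}+M\sup_{s\le T}|A_s|$. So the first term disappears when $N\to\infty$ and then $T\to\infty$. By dominated and monotone convergence,
\[
k_\cS(x)-W(x)=\EE\int_{[0,\infty)}e^{-\alpha t}\big(U(X^\cS_t)\,dt+(f_1+V)\circ dA^{(1)}+(f_2-V)\circ dA^{(2)}\big).
\]
The three terms are nonnegative, and they vanish for $A^x$.

Conversely, suppose they vanish. By right continuity, $X^\cS_t\in\bar E$ for all $t\ge0$. The process $A^{(i)}$ acts only in $E_i$, and each of its jumps traverses a segment contained in $E_i$. Such a jump starts outside $\bar E$, so it can occur only at time $0$. Hence $A$ solves the Skorokhod problem, and $A=A^x$.
\end{proof}

\begin{remark}
Suppose, as in \cite{Yang}, that $\mathbf A$ is non-degenerate and (G) holds. If $h$ and $\LL f_i$ are locally H\"older continuous, then so is $h-U$, and Schauder theory gives $W\in C^2$ directly from (\ref{defW}). In that case Assumption \ref{A3}, symmetry and smoothness of the boundaries are all unnecessary.
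\end{remark}

Write $\LL=\frac12\sum_{j=1}^mZ_j^2+Z_0$, where $Z_1,\dots,Z_m$ are the columns of $\sigma$. H\"ormander's condition holds at a point if $Z_0,\dots,Z_m$ and their iterated brackets span $\R^n$ there. We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item $W\in C^{1,1}_{\rm loc}(\R^n)$, and $(\alpha-\LL)W=h-U$ almost everywhere.
\item Suppose that H\"ormander's condition holds in $E$, or that $\ta,\tb$ are $C^1$. If every point of $\partial E$ is regular, then $W\in C^2(\R^n)$. In case {\rm(S)} the following are equivalent:
\begin{itemize}
\item[\rm(a)] $W\in C^2(\R^n)$;
\item[\rm(b)] $\partial_n^2W$ exists at every point of $\partial E$;
\item[\rm(c)] every point of $\partial E$ is regular.
\end{itemize}
\item If Assumption \ref{A4} holds, then $W\in C^2(\R^n)$.
\end{enumerate}
Whenever $W\in C^2(\R^n)$, it is a classical solution of
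\[
\max\{(\alpha-\LL)W-h,\ -f_1-\partial_nW,\ \partial_nW-f_2\}=0 .
\]
The three entries then vanish exactly on $\bar E$, $E_1$ and $E_2$, respectively. Moreover $\nabla\partial_nW=-\nabla f_1$ on $E_1$ and $\nabla\partial_nW=\nabla f_2$ on $E_2$.
\end{theorem}

The proof rests on three lemmas, each under Assumptions \ref{A1}, \ref{A2} and \ref{A3}. We begin by absorbing the control costs into the holding cost. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
\[
\chi=\chi_0\Big(\frac{x_n-a}{b-a}\Big),\qquad\Phi(x)=\int_0^{x_n}(\chi F-f_1)(\bar x,s)\,ds,\qquad\hat h=h-(\alpha-\LL)\Phi .
\]
By the implicit function theorem, $a$ and $b$ are smooth, with tame derivatives up to order four. The same is then true of $\chi$ and $\Phi$, and $\hat h$ has tame derivatives up to order two. Note that $\chi=0$ on $E_1$ and $\chi=1$ on $E_2$. The first lemma is an envelope formula.

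\begin{lemma}\label{env}
The function $W-\Phi$ is differentiable, with gradient
\begin{equation}\label{grad}
G(x)=\EE\int_0^\infty e^{-\alpha t}\Gamma_t(x)\,dt,\qquad\Gamma_t(x)=(DX_t^x)^T\nabla\hat h(Y^x_t).
\end{equation}
For $x,x'\in\BB_R$ we have $|\Gamma_t(x)-\Gamma_t(x')|\le\Xi_t|x-x'|$. In particular $G$ is locally Lipschitz.
\end{lemma}

\begin{proof}
Let $d$ be the supremum over $[0,t]$ of $|\lo^x-\lo^{x'}|\vee|\hi^x-\hi^{x'}|$. Then $|A^x_0-A_0^{x'}|\le d$. Whenever $A^x-A^{x'}>d$ we have $A^x>\lo^x$ and $A^{x'}<\hi^{x'}$, so the difference cannot increase. By symmetry $|A^x_t-A_t^{x'}|\le d$. Proposition \ref{lip} gives $d\le\Xi_t|x-x'|$. With (\ref{Abound}), this proves the bound on $\Gamma$.

Let $T_t$ be the total variation of $A^x$ on $[0,t]$, including the initial jump. Put $\Theta=\int_0^{x_n}(1-2\chi)(\bar x,s)\,ds$. Since $\partial_n\Theta=1$ on $E_1$ and $\partial_n\Theta=-1$ on $E_2$, It\^o's formula gives
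\[
T_t=\Theta(Y_t^x)-\Theta(x)-\int_0^t\LL\Theta(Y_s^x)\,ds-\int_0^t\nabla\Theta(Y^x_s)\cdot\sigma(\bar X_s^x)\,dB_s .
\]
Hence $\EE\,T_t^2\le K_R(1+t)^2e^{\lambda t}$. Summing over unit time intervals and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{var}
\EE\int_{[0,\infty)}e^{-\alpha t}\Xi_t\,dT_t\le K_R .
\end{equation}

Now use the policy $A=A^x$ from the starting point $x'$. The controlled process is $Y^x+X^{x'}-X^x$. By Theorem \ref{ver} and It\^o's formula for $\Phi$,
\[
(W-\Phi)(x')\le\EE\int_{[0,\infty)}e^{-\alpha t}\big[\hat h(Y^x_t+X^{x'}_t-X^x_t)\,dt+\chi F\circ dA^{(1)}+(1-\chi)F\circ dA^{(2)}\big].
\]
For $x'=x$ equality holds and the last two terms vanish. The nonnegative functions $\chi F$ and $(1-\chi)F$ vanish, together with their gradients, on $E_1$ and $E_2$ respectively. So for general $x'$ these two terms contribute at most $K_R|x'-x|^2$, by (\ref{var}). Expanding $\hat h$, we get
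\[
(W-\Phi)(x')\le(W-\Phi)(x)+G(x)\cdot(x'-x)+K_R|x'-x|^2 .
\]
Exchanging $x$ and $x'$, and using that $G$ is Lipschitz on $\BB_R$, gives the matching lower bound.
\end{proof}

Recall that a map $G$ is \emph{strictly differentiable} at $x$ if, for some matrix $P$,
\[
G(x'')-G(x')=P(x''-x')+o(|x''-x'|)\qquad\text{as }x',x''\to x .
\]
A map that is strictly differentiable at every point of an open set is $C^1$ there.

The second lemma carries the whole Hessian across the free boundary, which is only known to be Lipschitz. It works because reflected processes started on the same vertical line coalesce.

\begin{lemma}\label{cross}
If every point of $\partial E$ is regular and $W\in C^2(E)$, then $W\in C^2(\R^n)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to show that $G$ is strictly differentiable at each $x\in E_1$. Let $x_0=(\bar x,\ta(\bar x))$, and let $\tau^z$ be the first time that $Y^z\in\partial E_1$. Almost surely there are arbitrarily small $t$ such that $X^{x_0}_t$ is in the interior of $E_1$ and $X^{x_0}$ avoids $E_2$ on $[0,t]$. By continuity of the flow, the same holds for $X^z$ when $z$ is close to $x_0$, and then $\tau^z\le t$. Thus $\tau^z\to0$ almost surely as $z\to x_0$. Consequently
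\[
\omega(\delta):=\sup_{z\in\BB_{2\delta}(x_0)}\EE\int_0^{\tau^z}e^{-\alpha t}dt\longrightarrow0\qquad\text{as }\delta\downarrow0 .
\]

For small $\delta$ choose $s>0$ with $x+se_n=x_0+\delta e_n\in E$. Let $x'\in\BB_\delta(x)$. The processes $Y^{x'}$ and $Y^{x'+se_n}$ have the same first $n-1$ coordinates. They are continuous, and by uniqueness in the Skorokhod problem they agree once they have met. So the first stays below the second, and they agree from time $\tau^{x'+se_n}$ on. Also $DX^{x'+se_n}=DX^{x'}$. Therefore
\[
\Gamma_t(x'+se_n)=\Gamma_t(x')\qquad\text{for }t\ge\tau^{x'+se_n}.
\]
Put $G_\delta=G-G(\cdot+se_n)$. For $x',x''\in\BB_\delta(x)$, Lemma \ref{env}, the Cauchy--Schwarz inequality and (\ref{Xi}) give
\[
|G_\delta(x')-G_\delta(x'')|\le|x'-x''|\;\EE\int_0^{\tau^{x'+se_n}\vee\tau^{x''+se_n}}e^{-\alpha t}\Xi_t\,dt\le C\omega(\delta)^{1/2}|x'-x''|,
\]
with $C$ independent of $\delta$. By hypothesis $G(\cdot+se_n)$ is $C^1$ near $x$. Hence for every $\epsilon>0$ there is a matrix $P_\epsilon$ such that $z\mapsto G(z)-P_\epsilon z$ is $\epsilon$-Lipschitz near $x$. It follows that $|P_\epsilon-P_{\epsilon'}|\le\epsilon+\epsilon'$. The limit of $P_\epsilon$ is the strict derivative of $G$ at $x$.
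\end{proof}

Without hypoellipticity, even the regularity of $W$ inside $E$ depends on the boundary. The third lemma obtains it by differentiating the reflection pathwise. That such derivatives are determined by the last visit to the boundary is familiar from \cite{DZ,MR}.

\begin{lemma}\label{inside}
If $\ta,\tb$ are $C^1$ and every point of $\partial E$ is regular, then $W\in C^2(E)$.
\end{lemma}

\begin{proof}
Fix $x\in E$. For rational $v>0$, let $\rho_v$ be the first time in $[v,\infty)$ at which $Y^x\in\partial E$. Almost surely, for every $v$ with $\rho_v<\infty$, the process $A^x$ is not constant on any right neighborhood of $\rho_v$. Otherwise the uncontrolled diffusion started at $Y^x_{\rho_v}$ would remain in $\bar E$ for a positive time, which the strong Markov property and regularity exclude. Fix such a sample path, and a time $t>0$ different from all $\rho_v$. We show that $x'\mapsto A^{x'}_t$ is strictly differentiable at $x$. Recall that the barriers and $A^{x'}$ converge uniformly on $[0,t]$ as $x'\to x$.

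If $Y^x$ does not meet $\partial E$ on $[0,t]$, then $A_t^{x'}=0$ for $x'$ near $x$. Otherwise let $s\in(0,t]$ be the last time it does, say with $A^x_s=\lo^x_s$. Then $A^x$ is constant on $[s,t]$. It is not constant on $[v,s]$ for any rational $0<v<s$, since that would give $\rho_v<t$ with $A^x$ constant on $[\rho_v,t]$.

Choose $\epsilon\in(0,s)$ such that $A^x<\hi^x$ on $I=[s-\epsilon,(s+\epsilon)\wedge t]$. Then $A^x$ is nondecreasing on $I$. For $r\in I$ with $r<s$ we have $\lo^x_r\le A^x_r<A^x_s$. For $r\in I$ with $r>s$ we have $\lo^x_r<A^x_r=A^x_s$. So $s$ is the only maximum point of $\lo^x$ on $I$, and the maximum exceeds $A^x_{s-\epsilon}$.

For $x'$ near $x$, the process $A^{x'}$ does not meet the upper barrier on $I$, and it meets neither barrier between the end of $I$ and $t$. The one-sided Skorokhod formula gives
\[
A^{x'}_t=\max\Big(A^{x'}_{s-\epsilon},\ \max_I\lo^{x'}\Big)=\max_I\lo^{x'} .
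\]
Let $r',r''$ be maximum points for $x',x''$. Then
\[
\lo^{x''}_{r'}-\lo^{x'}_{r'}\le A_t^{x''}-A_t^{x'}\le\lo^{x''}_{r''}-\lo^{x'}_{r''}.
\]
As $x',x''\to x$, both $r'$ and $r''$ tend to $s$. Since $\nabla_x\lo^x_r$ is jointly continuous in $(r,x)$, strict differentiability follows, with derivative $\nabla_x\lo^x_s$.

Thus $\Gamma_t$ is strictly differentiable at $x$, almost everywhere for the finite measure $e^{-\alpha t}dt\otimes dP$. By Lemma \ref{env} and (\ref{Xi}), its difference quotients are bounded in $L^2$ of that measure. Vitali's theorem, applied to (\ref{grad}) along any sequences $x',x''\to x$, shows that $G$ is strictly differentiable at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 follows from Lemma \ref{env}, (\ref{defW}) and Remark \ref{ae}.

For part 2, suppose every point of $\partial E$ is regular. By part 1, $(\alpha-\LL)W=h$ in $E$ in the sense of distributions. Under H\"ormander's condition, distributional solutions with smooth right side are smooth \cite{Hormander}, so $W\in C^2(E)$. If instead $\ta,\tb$ are $C^1$, Lemma \ref{inside} gives the same conclusion. In both cases Lemma \ref{cross} yields $W\in C^2(\R^n)$. Clearly (a) implies (b). In case (S), (b) implies (c) by Proposition \ref{nec}, since $\partial_nW=V$.

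Part 3 follows from part 2 and Theorem \ref{Vreg}.

If $W\in C^2$, then $(\alpha-\LL)W-h=-U$ everywhere. Together with $\partial_nW=V$, this gives the equation and the three zero sets. The last identities hold because the $C^1$ functions $V+f_1$ and $f_2-V$ attain their minimum on $E_1$ and $E_2$, respectively.
\end{proof}

\section*{Concluding Remarks}

Under Assumptions \ref{A1} and \ref{A3} and condition (S), and with $C^1$ free boundaries, the non-degeneracy required in \cite{Yang} can be replaced by a condition that is necessary and sufficient. The existence of the single derivative $\partial_n^2W$ on the free boundary then implies continuity of the whole Hessian. For H\"ormander operators the same criterion needs no hypothesis on the boundaries, and under Assumption \ref{A4} it is satisfied automatically.

Some limitations remain. Theorem \ref{main} asks for smoother data than \cite{Yang} and for enough discounting. The coefficients are still independent of the controlled coordinate. We also do not know whether (c) implies (a) when H\"ormander's condition fails and the boundaries are merely Lipschitz. By Lemma \ref{cross}, this is a question about the regularity of $W$ inside $E$ only.

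\section*{Appendix}

\emph{1. The range condition is sharp for constant coefficients.} Let $\mu,\sigma$ be constant. If $e_n$ is in the range of $\sigma$, then $W\in C^2$ for all costs satisfying the hypotheses of Theorem \ref{main}, and (\ref{flow}) puts no restriction on $\alpha>0$. If it is not, choose $\xi$ with $\sigma^T\xi=0$ and $\xi_n=1$. Take $h=\frac12(\xi\cdot x)^2$ and $f_1=f_2=1$. Then Assumptions \ref{A1} and \ref{A3} and (S) hold. The function $V$ depends only on $\xi\cdot x$, so $E$ is a slab. Since $\xi\cdot X_t$ moves with constant velocity, the points of at least one face are not regular. By Proposition \ref{nec}, $W\notin C^2$. In particular, $C^{1,1}$ cannot be replaced by $C^2$ in part 1 of Theorem \ref{main}.

\smallskip
\emph{2. A condition on the discount rate is needed.} Let $dX_1=X_1dt$, $dX_2=dB$ and $f_1=f_2=1$. Take $h=\frac12x_2^2+h_0(x_1)$, where $h_0\ge0$ is smooth, not identically zero, and supported in $(1,2)$. Assumption \ref{A4} holds. For $x_1<1$, the minimal cost is a function of $x_2$ plus
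\[
\int_0^\infty e^{-\alpha t}h_0(x_1e^t)\,dt=c\,(x_1^+)^\alpha,\qquad c>0 .
\]
This is not $C^2$ when $\alpha\le2$.

\smallskip
\emph{3. Assumption \ref{A2} does not follow from Assumptions \ref{A1} and \ref{A3}.} Let $n=2$, $\LL=\partial_1^2$, $\alpha=1$ and $h=\frac12\zeta^2$, where $\zeta=x_1+x_2$. Let $f_1=f_2=f(x_2)$ be smooth, positive and periodic, with $|f'|\le\frac12$. For fixed $x_2$ the game is one dimensional. Its continuation region is $\{|\zeta|<c\}$, on which $V=\zeta-\sinh\zeta/\cosh c$, where $c=c(x_2)$ solves $c-\tanh c=f$. Thus $E_2=\{x_1\ge c(x_2)-x_2\}$ and $c'=f'\coth^2c$. If $f'=\frac12$ at a point where $f$ is small, then $c'>1$ there, and $E_2$ is not an epigraph in $x_2$.

\end{document}
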